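\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Pack}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{Approximating a loss by a submodular function takes $2^{\widetilde\Theta(\eps^{-3/4})}$ evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss has a convex Lov\'asz extension exactly when it is submodular, and the case of the Intersection over Union shows that this can be delicate to check. This article determines how many evaluations of a loss on $m$ elements are needed to find its best submodular approximation, up to a mean absolute error $\eps$. The answer is $2^{\widetilde\Theta(\eps^{-3/4})}$, up to a factor $\log m$. The same bound holds for learning a submodular function, and for testing submodularity from random evaluations. The degree needed to approximate submodular functions by polynomials in $\ell_1$ is $\widetilde\Theta(\eps^{-3/4})$. The known exponents were $2/3$ from below and $4/5$ from above, and both are improved. In $\ell_p$, the exponent is $3/4$ for $1\le p\le 3/2$ and $2p/(2p+1)$ for $3/2\le p\le2$.
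\end{abstract}

\noindent\textbf{Keywords:} Submodular $\cdot$ Lov\'asz extension $\cdot$ Learning $\cdot$ Property testing $\cdot$ Polynomial approximation

\section{Definitions}

We write $[m]=\{1,\dots,m\}$ and identify a set $x\subseteq[m]$ with its indicator vector.

\begin{definition}
For $f:2^{[m]}\to\mathbb R$, let $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$ and $\partial_{ij}f=\partial_i\partial_jf$. The function $f$ is \emph{submodular} if $\partial_{ij}f\le0$ for all $i\ne j$. Equivalently, $f(x\cup y)+f(x\cap y)\le f(x)+f(y)$ for all $x,y$. It is \emph{supermodular} if $-f$ is submodular. The four sets involved in $\partial_{ij}f(x)$ form a \emph{square}.
\end{definition}

\begin{definition}
Let $\Sub_m$ be the set of submodular functions $2^{[m]}\to[0,1]$. With $x$ uniform, let
\[
\|f\|_p=(\E|f(x)|^p)^{1/p},\qquad \dist_p(f)=\min_{g\in\Sub_m}\|f-g\|_p .
\]
The \emph{degree} $D_p(m,\eps)$ is the least $D$ such that every $f\in\Sub_m$ is within $\eps$, in $\|\cdot\|_p$, of a polynomial of degree at most $D$.
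\end{definition}

\begin{definition}
For $p\in[1,2]$, let
\[
\gamma=\gamma(p)=\max\Big\{\frac34,\ \frac{2p}{2p+1}\Big\}.
\]
\end{definition}

Logarithms are natural. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\eps)$, and $\eps$ is always smaller than a suitable absolute constant. Algorithms may be randomized and must succeed with probability $2/3$.

\section{The context and the results}

The Lov\'asz extension \cite{lovasz} turns a submodular loss into a convex training objective \cite{yu,softmax}. Kerdoncuff and Emonet \cite{ke} observed that the Intersection over Union, as a function of the prediction, is neither submodular nor supermodular, and they disputed a proposition of \cite{yu}. Berman et al.\ \cite{yes} replied that this proposition concerns the set of mispredictions, and that it is correct. Both sides could work from a closed formula. In general a loss can only be evaluated, and two questions remain. Is it submodular? If it is not, which submodular function should replace it?

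When the distance is the fraction of values to be changed, the first question takes a number of queries exponential in $\sqrt m$, up to a logarithm in the exponent. The upper bound is due to Seshadhri and Vondr\'ak \cite{sv} and the lower bound to Palit and Yoshida \cite{py}. For a loss, the size of the changes matters, so the natural distance is the mean absolute error $\|\cdot\|_1$. The dependence on $m$ then becomes logarithmic or disappears \cite{junta,bb}, and the issue is the dependence on $\eps$.

This dependence has been studied through learning and polynomial approximation \cite{ghru,ckkl,fkv,junta,fv}. Feldman and Vondr\'ak \cite{fv} proved that the exponent of $1/\eps$ is $4/5$ in $\ell_2$. In $\ell_1$, their result gives the upper bound $4/5$, while Feldman, Kothari and Vondr\'ak \cite{fkv} proved the lower bound $2/3$. To our knowledge these were the best bounds. We close the gap, and the answer is neither of them.

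\begin{theorem}\label{thm:degree}
For $p\in[1,2]$ and $m\ge\eps^{-4}$, we have $D_p(m,\eps)=\widetilde\Theta(\eps^{-\gamma})$. In particular $D_1(m,\eps)=\widetilde\Theta(\eps^{-3/4})$.
\end{theorem}

\begin{theorem}\label{thm:eval}
Let $p\in[1,2]$ and $m\ge\eps^{-4}$, and let $f:2^{[m]}\to[0,1]$ be unknown.
\begin{enumerate}
\item[(a)] From $2^{\widetilde O(\eps^{-\gamma})}\log m$ evaluations at uniform random sets, one can estimate $\dist_p(f)$ within $\eps$ and find $g\in\Sub_m$ with $\|f-g\|_p\le\dist_p(f)+\eps$.
\item[(b)] Finding any function $g$ with $\|f-g\|_p\le\eps$ requires $2^{\widetilde\Omega(\eps^{-\gamma})}$ evaluations. This holds even if the evaluations are chosen adaptively and $f$ is known to be submodular and nondecreasing with $f(\emptyset)=0$.
\item[(c)] Distinguishing $f\in\Sub_m$ from $\dist_p(f)>\eps$ by evaluations at uniform random sets requires $2^{\widetilde\Omega(\eps^{-\gamma})}$ of them.
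\end{enumerate}
\end{theorem}

We count evaluations, not running time. Part (c) concerns random evaluations only: for testers that choose their queries, we prove just the upper bound (a). Both theorems follow from two properties.

\begin{property}\label{prop:upper}
Every $f\in\Sub_m$ is within $\eps$, in $\|\cdot\|_p$, of a polynomial $P$ of degree $O(\eps^{-\gamma}\log^3(1/\eps))$ that depends on at most $\eps^{-3}$ coordinates and satisfies $\|P\|_2\le1$.
\end{property}

\begin{property}\label{prop:lower}
There are $k\le1/\eps$ and a family $\Pack\subseteq\Sub_k$ with
\[
\log|\Pack|\ \ge\ 2^{\Omega(\eps^{-\gamma}/\log^9(1/\eps))}
\]
whose members are at pairwise $\|\cdot\|_p$ distance at least $8\eps$. They are nondecreasing, vanish at $\emptyset$, and take their values in a common set of size $\eps^{-O(1)}$.
\end{property}

The main work is the construction behind Property~\ref{prop:lower}. Several ideas are borrowed.
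\begin{itemize}
\item The upper bound follows \cite{fv} in using second differences, and follows \cite{junta} in using the boosting argument of Goemans and Vondr\'ak \cite{gv}.
\item Hiding a table in the middle layer of the cube comes from \cite{fkv}. Our random terms are those of Talagrand \cite{talagrand}.
\item Maximizing over subfamilies of a random set system recalls the matroids of Balcan and Harvey \cite{bh}. That such maximization preserves supermodularity is the principle of Topkis \cite{topkis}.
\item We sort rare defects by scale as G\'acs does \cite{gacs}. The conditioning step in the proof of (c) is correlation rounding \cite{rt}.
\end{itemize}
Apart from standard inequalities, we use one published result without proof.

\medskip\noindent\textbf{Junta theorem} \cite{junta}. \emph{For every $f\in\Sub_m$ and $\eta\in(0,1/2)$, there is $g\in\Sub_m$ that depends on $O(\eta^{-2}\log(1/\eta))$ coordinates and satisfies $\|f-g\|_2\le\eta$.}

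\section{Proof of the upper bound}

We prove Property~\ref{prop:upper}. It suffices to treat $p\in[3/2,2]$, where $1/\gamma=1+1/(2p)$, because $\|\cdot\|_p\le\|\cdot\|_{3/2}$ for smaller $p$. By the junta theorem, at the cost of an error $\eps/3$, we may assume that $f\in\Sub_n$ with $n\le\eps^{-3}$. Put $\delta=\eps^9\le n^{-3}$ and $\lambda=\lceil\log_2(1/\delta)\rceil$.

If $Z\subseteq x$, removing the elements of $Z$ one at a time gives $\sum_{i\in Z}\partial_if(x)\le f(x)-f(x\setminus Z)$. Hence
\begin{equation}\label{eq:self}
\sum_{i\in x}(\partial_if(x))_+\le1 .
\end{equation}

\begin{lemma}\label{lem:weights}
The coordinates can be ordered so that $\Pr[\,|\partial_jf|>8\lambda/j\,]\le2\delta$ for every $j$.
\end{lemma}

\begin{proof}
Let $\alpha_i$ be the largest number such that the event $\{(\partial_if)_+\ge\alpha_i\}$ has probability at least $\delta$. Then $\Pr[\partial_if>\alpha_i]<\delta$. By submodularity, the event is closed under taking subsets.

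A uniform set is the union of $\lambda$ independent sets, each containing every element with probability $\pi=1-2^{-1/\lambda}\ge1/(2\lambda)$. If the union lies in the event, so do all $\lambda$ sets. Thus one such set lies in the event with probability at least $\delta^{1/\lambda}\ge1/2$. Since $\partial_if(x)$ does not depend on whether $i\in x$, taking the expectation of \eqref{eq:self} for this biased set gives $\frac\pi2\sum_i\alpha_i\le1$. So $\sum_i\alpha_i\le4\lambda$.

The submodular function $x\mapsto f([n]\setminus x)$ gives numbers $\alpha_i'$ with the same properties for $-\partial_if$. Order the coordinates by decreasing $\alpha_i+\alpha_i'$.
\end{proof}

Let $\chi_i(x)$ be $1$ if $i\in x$ and $-1$ otherwise. Put $\chi_S=\prod_{i\in S}\chi_i$ and $f=\sum_S\hat f(S)\chi_S$. Fix $t\in(0,1/2]$, let $k_0$ be the power of two in $[1/t,2/t)$, and let $I=\{i\in[n]:i\ge k_0\}$. For each power of two $k$ with $k_0\le k\le n$, let $\Pi_k$ be the set of pairs $i<j$ in $I$ with $k\le j<2k$.

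\begin{lemma}\label{lem:hessian}
We have $\displaystyle\sum_{(i,j)\in\Pi_k}\|\partial_{ij}f\|_1=O(\lambda\sqrt k)$ and $\displaystyle\sum_{(i,j)\in\Pi_k}\|\partial_{ij}f\|_2^2=O(\lambda^2/\sqrt k)$.
\end{lemma}

\begin{proof}
For $k\le j<2k$, Lemma~\ref{lem:weights} gives $\|\partial_jf\|_2=O(\lambda/k)$. As $\partial_{ij}f\le0$, we have $\|\partial_{ij}f\|_1=2|\widehat{\partial_jf}(\{i\})|$. By the Cauchy--Schwarz inequality, the sum over $i<j$ is at most $2\sqrt{2k}\,\|\partial_jf\|_2$. Summing over $j$ gives the first bound.

Next, $|\partial_{ij}f|\le16\lambda/k$ outside an event of probability $4\delta$, and $|\partial_{ij}f|\le2$ always. So the second sum is at most $16\lambda/k$ times the first, plus $O(\delta k^2)=O(1/k)$.
\end{proof}

Let $\mu(s)=(1-t)^s+st(1-t)^{s-1}$ be the probability that a binomial variable with parameters $(s,t)$ is at most $1$. Then
\begin{equation}\label{eq:taylor}
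1-\mu(s)=s(s-1)\int_{1-t}^1(1-u)u^{s-2}\,du\ \le\ \min\Big\{1,\ t^2\binom s2\Big\}.
\end{equation}
Define $g=\sum_S\mu(|S\cap I|)\hat f(S)\chi_S$. Let $T_u$ be the noise operator on $I$, which multiplies $\chi_S$ by $u^{|S\cap I|}$ and is a contraction for $\|\cdot\|_1$. Put
\[
Q_k=\frac14\sum_{(i,j)\in\Pi_k}\chi_i\chi_j\,\partial_{ij}f,
\qquad
e_k=2\int_{1-t}^1(1-u)u^{-2}\,T_uQ_k\,du .
\]
If $n_k(S)$ is the number of pairs of $\Pi_k$ contained in $S$, then $\hat Q_k(S)=n_k(S)\hat f(S)$. With $s=|S\cap I|$, we have $\sum_kn_k(S)=\binom s2$. So \eqref{eq:taylor} gives $f-g=\sum_ke_k$, and also
\[
|\hat e_k(S)|\le\min\{1,t^2n_k(S)\}\,|\hat f(S)|\le t\sqrt{n_k(S)}\,|\hat f(S)| .
\]
Moreover $\sum_Sn_k(S)\hat f(S)^2=\frac1{16}\sum_{\Pi_k}\|\partial_{ij}f\|_2^2$. Lemma~\ref{lem:hessian} and H\"older's inequality now give, in turn,
\begin{align*}
\|e_k\|_1&\le4t^2\|Q_k\|_1=O(\lambda t^2k^{1/2}),\\
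\|e_k\|_2&=O(\lambda tk^{-1/4}),\\
\|e_k\|_p&\le\|e_k\|_1^{2/p-1}\|e_k\|_2^{2-2/p}=O\big(\lambda t^{2/p}k^{3/(2p)-1}\big)=O\big(\lambda t^{1+1/(2p)}\big).
\end{align*}
The last step uses $p\ge3/2$ and $k\ge1/t$. There are at most $\lambda$ values of $k$. Hence $\|f-g\|_p\le\eps/3$ for a suitable $t=\Theta((\eps/\lambda^2)^\gamma)$.

Finally, $\mu(s)\le(1+2st)e^{-st}\le\eps/3$ for all $s>s_0$, where $s_0=O(\lambda/t)$. Let $P$ be obtained from $g$ by deleting the coefficients with $|S\cap I|>s_0$. Then $\|g-P\|_2\le\eps/3$ and $\|P\|_2\le\|f\|_2\le1$. The degree of $P$ is at most $k_0+s_0=O(\eps^{-\gamma}\lambda^3)$. This proves Property~\ref{prop:upper}.

\section{Proof of the lower bound}\label{sec:lower}

We build a supermodular function that contains an arbitrary table of bits, and change its sign at the end. Let $w$ be a large integer. All asymptotic statements refer to $w\to\infty$, with absolute constants. Put
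\[
\ell=\lceil\log w\rceil,\quad L=\ell^2,\quad r=w\ell^2,\quad R=r\ell^2,\quad M=2\ell^5,\quad K=Mr/2=r\ell^5 .
\]
The ground set consists of $G=w^2$ blocks of $N=2wr$ elements each. Its size is $k=GN=2w^4\ell^2$.

In each block we place the same family of small colored sets, called terms. For each color, we count the terms contained in the input, over all blocks. When this count equals a threshold, we read the table at the address formed by these terms. The difficulty is that the number of terms contained in a set is unbounded, and it can be large on exceptional sets even in the middle layers. So we first construct a smooth function that vanishes near all exceptional sets.

\subsection{The terms and the exceptional sets}

In this subsection $x,y$ are subsets of $[N]$, and $|x\triangle y|$ is their distance. Each pair $(C,c)$, with $C\subseteq[N]$, $|C|=w$ and $c\in[w]$, is put in $\T$ independently with probability $q=1/\binom{N/2}{w}$. We call it a \emph{term} of support $C$ and color $c$. It is \emph{in} $y$ if $C\subseteq y$. Let $\nu(y)$ be the number of terms in $y$, and $\nu_c(y)$ the number of those of color $c$.

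The mean of $\nu_c(y)$ is $\beta(|y|)$, where $\beta(n)=q\binom nw$. We have $\beta(N/2)=1$ and $\beta(n)-\beta(n-1)=\beta(n)w/n$. With $n_1=N/2+4r$, it follows that
\begin{equation}\label{eq:beta}
\beta(N/2-r)\ge e^{-2},\qquad \beta(n_1-u)\le e^{5-u/(2r)}\quad(0\le u\le n_1).
\end{equation}

Let $R_j=17^jR$, and let $j_*$ be the least integer with $17^{j_*}\ge N$. Define
\[
B_0=\{y:\ |y|\le n_1,\ \nu(y)\ge K\}.
\]
Given $B_j$, let $D_j$ be a maximal subset of $B_j$ with pairwise distances greater than $R_j$. Let $B_{j+1}$ consist of all sets that are within distance $4R_j$ of at least $17$ members of $D_j$.

\begin{lemma}\label{lem:rare}
For every fixed $x$ and $j\le j_*$, the probability over $\T$ that $x$ is within distance $4R_j$ of $B_j$ is at most $\exp(-17^jK/2)$.
\end{lemma}

\begin{proof}
Put $n=17^j\le17N$. If the event occurs, there is a complete $17$-ary tree of height $j$, labeled by sets, with the following properties.
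\begin{itemize}
\item The root is within $4R_j$ of $x$, and each node of height $i<j$ is within $4R_i$ of its parent.
\item Siblings of height $i$ are more than $R_i$ apart.
\item The leaves $y_1,\dots,y_n$ have size at most $n_1$.
\item Every leaf satisfies $\nu(y_a)\ge K$.
\end{itemize}
The first three properties do not involve $\T$. The number of trees that have them is at most
\[
\prod_{i=0}^j(N+1)^{4R_i17^{j-i}}=\exp\big(O(nR\ell^2)\big)=\exp\big(O(nr\ell^4)\big).
\]

Fix such a tree. The leaves below a node of height $i$ are within $4(R_0+\dots+R_{i-1})\le R_i/4$ of that node. Take $s\ge2$ leaves whose lowest common ancestor has height $i+1$. Then $s\le17^{i+1}$, and two of them are at distance at least $R_i/2\ge sR/34$. So their intersection has size at most $n_1-sR/68$. By \eqref{eq:beta}, the expected number of terms in all $s$ leaves is at most $we^5e^{-s\ell^2/136}$.

Let $X=\sum_a\nu(y_a)$, and let $m_\tau$ be the number of leaves that contain the support of a possible term $\tau$. Expand $e^{m_\tau}-1$ as the sum of $(e-1)^{|S|}$ over the nonempty sets $S$ of such leaves. By independence,
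\[
\log\E e^X\le q\sum_\tau(e^{m_\tau}-1)
\le we^5\Big(2n+\sum_{s\ge2}\big(2ne^{-\ell^2/136}\big)^s\Big)\le3e^5wn .
\]
So the fourth property has probability at most $\exp(-n(K-3e^5w))$. Since $K=r\ell^5$, the union bound concludes.
\end{proof}

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
t(x)=\frac{|x|-N/2}{r},\qquad
\zeta(x)=\prod_{j<j_*}\ \prod_{y\in D_j}\psi\Big(\frac{|x\triangle y|}{R_j}-2\Big).
\]
Call $x$ \emph{regular} if all the following hold:
\begin{enumerate}
\item[(i)] $|t(x)|\le1$ and $\zeta(x)=1$;
\item[(ii)] $\nu(y)-\nu(x)\le M|y\setminus x|$ whenever $y\supseteq x$ and $|y\setminus x|\le r$;
\item[(iii)] $\nu_c(x)<L$ for every color $c$;
\item[(iv)] $\nu_c(x)\ge1$ for at least $w/20$ colors.
\end{enumerate}

\begin{lemma}\label{lem:family}
There is a choice of $\T$ for which $B_{j_*}$ is empty and a uniform $x$ is regular with probability at least $1-w^{-9}$.
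\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rare}, $B_{j_*}$ is nonempty with probability at most $2^Ne^{-NK/2}=o(1)$. By Hoeffding's inequality, $\Pr_x[|t(x)|>1]\le2e^{-\ell^2}$. Now fix $x$ with $|t(x)|\le1$ and let $\T$ be random. We use that a sum $X$ of independent indicators satisfies $\Pr[X\ge v]\le e^{2\E X-v}$.

Lemma~\ref{lem:rare} gives $\Pr[\zeta(x)\ne1]\le j_*e^{-K/2}$. If $y\supseteq x$ and $|y\setminus x|=u\le r$, the mean of $\nu(y)-\nu(x)$ is at most $w\cdot ue^5w/|x|\le u$. So (ii) fails with probability at most $\sum_{u\ge1}N^ue^{(2-M)u}$. Condition (iii) fails with probability at most $we^{2e^5-L}$. The colors are independent, and each has a term in $x$ with probability at least $1-\exp(-e^{-2})>1/10$. So (iv) fails with probability $e^{-\Omega(w)}$.

The total failure probability over $x$ and $\T$ is at most $w^{-10}$. Markov's inequality concludes.
\end{proof}

We fix such a family $\T$. Call $x$ \emph{safe} if $\nu(y)<K$ for all $y\supseteq x$ with $|y\setminus x|\le r$. Define
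\[
a(x)=\psi\big(t(x)+2\big),\qquad b(x)=\psi\big(t(x)+2-3\zeta(x)\big).
\]

\begin{lemma}\label{lem:cutoff}
The functions $a,b$ are nondecreasing and satisfy $0\le b\le a\le1$. Their first differences are $O(1/r)$ and their second differences are $O(1/r^2)$. Both equal $0$ when $t\le-2$, and both equal $1$ when $t\ge2$. If $x$ is regular, then $a(x)=1$ and $b(x)=0$. If $a(x)>b(x)$, every set within distance $2$ of $x$ is safe.
\end{lemma}

\begin{proof}
By the maximality of $D_j$, the function $\zeta$ vanishes within distance $R_j$ of $B_j$, for each $j<j_*$.

Consider a square on which $\zeta$ is not identically zero, and let $x$ be one of its corners. Then $x\notin B_{j+1}$ for every $j<j_*$; for $j+1=j_*$ this is because $B_{j_*}$ is empty. A factor of scale $j$ that differs from $1$ somewhere on the square has its center within $3R_j+2\le4R_j$ of $x$. So there are at most $16$ such factors at each scale.

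The distance to a fixed set is an affine function of the indicator vector. Hence the product of these factors extends to a $C^2$ function on the filled square. Its first derivatives are $O(\sum_j1/R_j)=O(1/R)$ and its second derivatives are $O(1/R^2)$. The chain rule gives the bounds on the differences of $a$ and $b$. Adding an element increases $t-3\zeta$ by at least $1/r-O(1/R)>0$, so $b$ is nondecreasing.

If $a(x)>b(x)$, then $t(x)<2$ and $\zeta(x)>0$. So every $y$ within distance $r+2\le R$ of $x$ has $|y|\le n_1$ and $y\notin B_0$. Thus $\nu(y)<K$, which gives the last claim. The other claims follow directly from the definitions.
\end{proof}

\subsection{The table}

A \emph{configuration} is a tuple $J=(J_1,\dots,J_G)$ of subsets of $\T$, viewed as a subset of $[G]\times\T$. Let $J_{g,c}$ be the part of $J_g$ of color $c$, and put
\[
\rho_c(J)=\sum_{g=1}^G\min\{|J_{g,c}|,L\}.
\]
For $x=(x^1,\dots,x^G)\subseteq[k]$, let $J(x)$ be the configuration that lists the terms in each $x^g$. Call $x$ \emph{good} if all its blocks are regular. This has probability at least $1-w^{-7}$.

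Call a color \emph{rich} if a uniform subset of $[N]$ contains a term of that color with probability at least $1/50$. By (iv), these probabilities add up to at least $w/25$. So at least $w/50$ colors are rich.

\begin{lemma}\label{lem:threshold}
There are integers $\theta_c\ge w^2/100$, one for each rich color, such that with probability at least $1/(2000L)$ a uniform $x$ is good and has $\rho_c(J(x))=\theta_c$ for some rich $c$.
\end{lemma}

\begin{proof}
For rich $c$, the variable $\rho_c(J(x))$ has mean at least $w^2/50$ and variance at most $GL^2/4=(Lw)^2/4$. Let $I_c$ be the set of integers within $Lw$ of the mean. It has at most $3Lw$ elements, all at least $w^2/100$. By Chebyshev's inequality, $\rho_c(J(x))\in I_c$ with probability at least $3/4$.

By Markov's inequality, with probability at least $1/2-w^{-7}$ the set $x$ is good and $\rho_c(J(x))\in I_c$ for at least half of the rich colors. Choose each $\theta_c$ independently and uniformly in $I_c$. For such an $x$, some equality holds with probability at least $1-(1-\frac1{3Lw})^{w/100}\ge\frac1{600L}$. So some choice of the $\theta_c$ works.
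\end{proof}

An \emph{address} consists of a rich color $c$ and $G$ sets of terms of that color, each of size less than $L$, with total size $\theta_c$. A configuration $J$ \emph{reads} the address $(c,(J_{g,c})_g)$ whenever this tuple is an address. A \emph{table} $h$ gives each address a value in $\{0,1\}$. Define
\[
H(J)=\sum_{c\text{ rich}}\big(\theta_c-\rho_c(J)\big)_+\ +\ \frac12\sum_{\alpha\text{ read by }J}h(\alpha).
\]

\begin{lemma}\label{lem:H}
For every table, $H$ is supermodular and nonincreasing, and $H(J)+|J|$ is nondecreasing. Changing one $J_g$ arbitrarily changes $H$ by at most $w(L+1)$.
\end{lemma}

\begin{proof}
Different colors involve disjoint variables, so consider one color. The function $(\theta_c-\rho_c)_+$ is supermodular, being a convex nonincreasing function of a nondecreasing submodular function.

The table is nonnegative. It can therefore harm a square $J$, $J+i$, $J+j$, $J+i+j$ only if one of the two middle corners, say $J+i$, reads an address. In that case every part of $J+i$ has size less than $L$. So $\rho_c$ takes the values $\theta_c-1,\theta_c,\theta_c,\theta_c+1$ at the four corners. The second difference of $(\theta_c-\rho_c)_+$ is then $1$, and the table subtracts at most $\frac12+\frac12$.

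Adding an element can create an address only when $\rho_c$ goes from $\theta_c-1$ to $\theta_c$. It can destroy one only when $\rho_c$ goes from $\theta_c$ to $\theta_c+1$. So every increment of $H$ lies in $[-1,0]$. The last claim holds because one block contributes between $0$ and $L$ to each $\rho_c$.
\end{proof}

\subsection{The supermodular function}

The \emph{state} of a block is $\bot$, $\top$, or a safe subset of $[N]$. Sets are ordered by inclusion, with $\bot$ below and $\top$ above all of them. For $E\subseteq\T$, let $U(E)$ be the union of the supports of the terms of $E$. Define the rewards
\[
\kappa_\bot(\emptyset)=0,\qquad \kappa_\top(\T)=0,\qquad
\kappa_x(E)=|E|-M|U(E)\setminus x|\quad\text{if }|U(E)\setminus x|\le r,
\]
and let the reward be $-\infty$ in all other cases. For a vector of states $s$, put
\[
V(s)=\max_J\Big(H(J)+\sum_{g=1}^G\kappa_{s_g}(J_g)\Big).
\]

\begin{lemma}\label{lem:V}
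\begin{enumerate}
\item[(1)] $V(s\vee s')+V(s\wedge s')\ge V(s)+V(s')$ whenever all the sets in these four vectors are safe.
\item[(2)] Changing the state of one block changes $V$ by at most $2K$. If the two states are safe sets at distance $1$, the change is at most $M$.
\item[(3)] If $x$ is good, then $V(x^1,\dots,x^G)=H(J(x))+|J(x)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be a maximizer for $s$, and suppose that $s_g$ is a set $x$. Replacing $J_g$ by $\emptyset$ does not decrease $H$, so $\kappa_x(J_g)\ge0$. Since $x$ is safe, $|J_g|\le\nu(x\cup U(J_g))<K=Mr/2$. Therefore
\begin{equation}\label{eq:half}
0\le\kappa_x(J_g)\le K,\qquad |U(J_g)\setminus x|\le r/2 .
\end{equation}

(1) Take maximizers $J,J'$ for $s,s'$. Use $J\cup J'$ for $s\vee s'$ and $J\cap J'$ for $s\wedge s'$. As $H$ is supermodular, it suffices to show that the total reward of each block does not decrease. If one of its two states is $\bot$ or $\top$, the total is unchanged. Otherwise let the states be $x,x'$, and put $U=U(J_g)$ and $U'=U(J'_g)$. Then $U(J_g\cup J_g')=U\cup U'$ and $U(J_g\cap J'_g)\subseteq U\cap U'$. Checking element by element,
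\[
|(U\cup U')\setminus(x\cup x')|+|(U\cap U')\setminus(x\cap x')|\le|U\setminus x|+|U'\setminus x'|\le r .
\]
So both new rewards are finite, and their sum is at least the old one.

(2) Replace $J_g$ by $\emptyset$ or $\T$, so that its reward in the new state is zero. This loses at most $K+w(L+1)\le2K$. For adjacent sets, keep $J_g$. Its reward stays finite by \eqref{eq:half} and changes by at most $M$. Both arguments are symmetric in the two states.

(3) Regular sets are safe by Lemma~\ref{lem:cutoff}, and $J(x)$ attains the stated value. For any $J$ with finite rewards, let $y^g=x^g\cup U(J_g)$. Both $J$ and $J(x)$ are contained in $J(y)$. Lemma~\ref{lem:H} and condition (ii) give
\[
H(J)+|J|\le H(J(y))+|J(y)|\le H(J(x))+|J(x)|+M\sum_g|y^g\setminus x^g| .\qedhere
\]
\end{proof}

Let $\xi_1,\dots,\xi_G$ be independent and uniform in $(0,1)$. For any $x\subseteq[k]$, set
\[
s_g(x^g)=\begin{cases}\top&\text{if }\xi_g\le b(x^g),\\ x^g&\text{if }b(x^g)<\xi_g\le a(x^g),\\ \bot&\text{if }a(x^g)<\xi_g,\end{cases}
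\qquad
\Phi(x)=\E_\xi\,V\big(s_1(x^1),\dots,s_G(x^G)\big).
\]
By Lemma~\ref{lem:cutoff} these are valid states, and $s_g(x^g)$ is nondecreasing in $x^g$ for fixed $\xi_g$.

\begin{lemma}\label{lem:F}
There is a function $\Gamma$, independent of $h$, such that
\[
F_h(x)=\Phi(x)+\sum_{g}\Gamma(|x^g|)
\]
is supermodular and satisfies $|\partial_iF_h|\le C_0M$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
If $i,j$ lie in different blocks, the monotonicity of the states and Lemma~\ref{lem:V}(1) give $\partial_{ij}\Phi\ge0$.

Now consider a single block, with input $y$, and condition on the states of the other blocks. Regard $V$ as a function of the state of this block. Its expectation is
\[
V(\bot)+b(y)\big(V(\top)-V(\bot)\big)+v(y)W(y),\qquad v=a-b,\quad W(y)=V(y)-V(\bot),
\]
where the last product is zero if $v(y)=0$. The middle term has first differences $O(K/r)$ and second differences $O(K/r^2)$.

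On a square where $v$ is not identically zero, all four corners are safe. There, Lemma~\ref{lem:V} shows that $|W|\le2K$, that the first differences of $W$ are at most $M$ in absolute value, and that $\partial_{ij}W\ge0$. Indexing the corners by $00,10,01,11$,
\[
\partial_{ij}(vW)=v_{11}\,\partial_{ij}W+(v_{11}-v_{10})(W_{10}-W_{00})+(v_{11}-v_{01})(W_{01}-W_{00})+W_{00}\,\partial_{ij}v .
\]
Since $K=Mr/2$, we obtain $\partial_{ij}\Phi\ge-C_1M/r$ for an absolute constant $C_1$. The same bounds give $|\partial_i\Phi|=O(M)$.

Let $n$ be the size, in this block, of the bottom corner of the square. If $|n-N/2|>2r+2$, the state is $\bot$ at all four corners or $\top$ at all four, so $\partial_{ij}\Phi=0$. Define $\Gamma(0)=\Gamma(1)=0$ and
\[
\Gamma(n+2)-2\Gamma(n+1)+\Gamma(n)=\frac{C_1M}{r}\,\mathbf 1\big[\,|n-N/2|\le2r+2\,\big].
\]
This compensates every negative second difference, and the increments of $\Gamma$ are $O(M)$.
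\end{proof}

The value $F_h(\emptyset)=\sum_c\theta_c$ does not depend on $h$. By Lemma~\ref{lem:F}, the function
\[
f_h(x)=\frac{C_0M|x|-F_h(x)+F_h(\emptyset)}{2C_0Mk}
\]
belongs to $\Sub_k$, is nondecreasing, and vanishes at $\emptyset$.

\subsection{Proof of Property~\ref{prop:lower}}

\paragraph{The case $p\le3/2$.} For good $x$, let $\mathcal A(x)$ be the set of addresses read by $J(x)$. For other $x$, let $\mathcal A(x)=\emptyset$. When $x$ is good, every state equals $x^g$, so Lemma~\ref{lem:V}(3) applies. Thus
\[
\|F_h-F_{h'}\|_1\ge\tfrac12Z,\qquad Z=\E_x\Big|\sum_{\alpha\in\mathcal A(x)}\big(h(\alpha)-h'(\alpha)\big)\Big| .
\]
Let $h,h'$ be independent uniform tables. When $\mathcal A(x)$ is nonempty, the sum is a nonzero integer with probability at least $1/2$. Lemma~\ref{lem:threshold} gives $\E Z\ge1/(4000L)$.

An address of color $c$ has a term in at least $\theta_c/L$ blocks. Reading it therefore forces at least
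\[
d=\frac{w^3}{100L}
\]
specified elements to belong to $x$. So $p_\alpha=\Pr_x[\alpha\in\mathcal A(x)]$ is at most $2^{-d}$. Also $\sum_\alpha p_\alpha\le w$. Changing $h(\alpha)$ or $h'(\alpha)$ changes $Z$ by at most $p_\alpha$. By McDiarmid's inequality,
\[
\Pr\Big[Z\le\frac1{8000L}\Big]\le\exp\Big(-\frac{2^d}{w(8000L)^2}\Big)\le\exp(-2^{d/2}).
\]
A union bound over pairs gives $\lfloor\exp(2^{d/2}/3)\rfloor$ tables such that, for any two of them,
\[
\|f_h-f_{h'}\|_p\ge\|f_h-f_{h'}\|_1=\Omega\Big(\frac1{LMk}\Big)=\Omega(w^{-4}\ell^{-9}).
\]
This is at least $10\eps$ for a suitable $w=\Theta(\eps^{-1/4}\log^{-9/4}(1/\eps))$. Then $k\le1/\eps$ and $d=\Omega(\eps^{-3/4}/\log^9(1/\eps))$.

\paragraph{The case $p>3/2$.} Here the middle layer construction of \cite{fkv} suffices. Take $k$ even. For $h:2^{[k]}\to\{0,1\}$ supported on the sets of size $k/2$, let
\[
f_h(x)=\tfrac2k\big(\min\{|x|,k/2\}-\tfrac12h(x)\big).
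\]
It is submodular and nondecreasing, by the argument of Lemma~\ref{lem:H}. The Gilbert--Varshamov bound gives $\exp(\Omega(2^k/\sqrt k))$ tables that differ pairwise on at least a quarter of the middle layer. The corresponding distances are $\Omega(k^{-1-1/(2p)})$. This is at least $10\eps$ for a suitable $k=\Theta(\eps^{-\gamma})$.

\paragraph{Rounding.} In both cases, put $n_0=\lceil\eps^{-4}\rceil$ and replace each $f_h$ by
\[
x\mapsto\frac{\lfloor n_0f_h(x)\rfloor+|x|(2k-|x|)}{n_0+k^2}.
\]
The floor changes second differences by less than $2$. The term $|x|(2k-|x|)$ is nondecreasing and has second differences $-2$. So the new functions are in $\Sub_k$, are nondecreasing, and vanish at $\emptyset$. Their values lie in a common set of size $n_0+k^2+1$. Each value has moved by at most $2\eps^2$, so the distances remain at least $8\eps$. This proves Property~\ref{prop:lower}.

\section{Proof of the two theorems}

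We view the members of $\Pack$ as functions on $2^{[m]}$ that ignore the last $m-k$ coordinates. Let $\Lambda=\eps^{-O(1)}$ be the number of their possible values.

\paragraph{Theorem~\ref{thm:degree}.} The upper bound is Property~\ref{prop:upper}. Conversely, approximate each member of $\Pack$ within $\eps$ by a polynomial of degree $D=D_p(m,\eps)$. Averaging over the last $m-k$ coordinates increases neither the error nor the degree. We obtain $|\Pack|$ points of norm at most $2$, at pairwise distance at least $6\eps$, in a normed space of dimension at most $(k+1)^D$. Comparing volumes gives $\log|\Pack|\le(k+1)^D\log(1+1/\eps)$. Hence $D=\widetilde\Omega(\eps^{-\gamma})$.

\paragraph{Theorem~\ref{thm:eval}(a).} Apply Property~\ref{prop:upper} with $\eta=\eps/8$. Let $D$ be the resulting degree and $n=\lfloor\eta^{-3}\rfloor$. For each choice of $n$ coordinates, the approximating polynomials lie in a Euclidean unit ball of dimension at most $(n+1)^D$. Take an $\eta$-net of each ball. Replace each point of these nets by a member of $\Sub_m$ within $2\eta$ of it in $\|\cdot\|_p$, or discard it if there is none. The result is an $(\eps/2)$-net $\mathcal N\subseteq\Sub_m$ with
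\[
\log|\mathcal N|\le n\log m+(n+1)^D\log(3/\eta)\le2^{\widetilde O(\eps^{-\gamma})}\log m .
\]
By Hoeffding's inequality, $O(\eps^{-2p}\log|\mathcal N|)$ random evaluations estimate $\|f-g\|_p^p$ within $(\eps/4)^p$, simultaneously for all $g\in\mathcal N$. This estimates each $\|f-g\|_p$ within $\eps/4$. Return the smallest estimate and a function that attains it.

\paragraph{Theorem~\ref{thm:eval}(b).} Take $f$ uniform in $\Pack$, and fix the randomness of the algorithm so that it succeeds on at least $2/3$ of $\Pack$. With $Q$ evaluations it has at most $\Lambda^Q$ outputs. Each output is within $\eps$ of at most one member of $\Pack$. Hence $\Lambda^Q\ge\frac23|\Pack|$.

\paragraph{Theorem~\ref{thm:eval}(c).} Suppose that a tester uses $Q\le\sqrt{\log|\Pack|}/(100\log\Lambda)$ random evaluations. Let $F$ be uniform in $\Pack$, let $X_1,X_2,\dots$ be independent uniform subsets of $[k]$, and put $Z_i=(X_i,F(X_i))$. Let $\eta_t$ be the conditional entropy of $F(X_{t+1})$ given $X_{t+1},Z_1,\dots,Z_t$. This sequence is nonincreasing and lies in $[0,\log\Lambda]$. With $T=\lceil1000Q\log\Lambda\rceil$, there is therefore $t\le TQ$ such that $\eta_t-\eta_{t+Q}\le(\log\Lambda)/T$.

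Let $\pi$ be the conditional law of $F$ given $Z_1,\dots,Z_t$. Compare the conditional law of $(Z_{t+1},\dots,Z_{t+Q})$ with the product of its marginals. Their expected relative entropy is
\[
\sum_{i=0}^{Q-1}(\eta_t-\eta_{t+i})\le\frac1{1000}.
\]
By Pinsker's inequality, their expected total variation distance is at most $0.03$.

Write a subset of $[m]$ as $(x,z)$, with $x\subseteq[k]$. Having drawn $\pi$, we form two random inputs. The first is $(x,z)\mapsto F'(x)$ with $F'\sim\pi$, which is submodular. The second is $f(x,z)=F_z(x)$, with independent $F_z\sim\pi$. Since $\log|\Pack|\le2^k\log\Lambda$ and $m\ge\eps^{-4}$, the $Q$ sampled values of $z$ are distinct with probability at least $0.99$. So the acceptance probabilities on the two inputs differ by at most $0.04$.

It remains to show that $\dist_p(f)>\eps$ with probability at least $0.98$. Given $X_1,\dots,X_t$, the answers split $\Pack$ into at most $\Lambda^t\le\sqrt{|\Pack|}$ classes. With probability at least $0.99$, the law $\pi$ is therefore uniform on at least $100$ functions. Suppose that this holds. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every coordinate $j>k$ satisfies $F_z\ne F_{z\triangle\{j\}}$ for at least half of the $z$. Then $\|\partial_jf\|_p\ge4\eps$ for all $j>k$.

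Now let $g\in\Sub_m$. Applying \eqref{eq:self} to $g$ and to $y\mapsto g([m]\setminus y)$ gives $\sum_j\|\partial_jg\|_1\le4$. So some $j>k$ has $\|\partial_jg\|_p\le(4/(m-k))^{1/2}\le\eps$. Hence
\[
2\|f-g\|_p\ge\|\partial_j(f-g)\|_p\ge3\eps .
\]
The tester must then accept the second input with probability at most $1/3+0.02$, and the first with probability at least $2/3$. This is a contradiction.

\section{Explanation of the exponent}

The following informal count shows where $3/4$ comes from. Consider a submodular function of $k$ elements whose marginal values have size $1/k$. Each marginal value is a monotone function, so on average it is sensitive to at most about $\sqrt k$ elements. Thus about $k^{3/2}$ pairs, on average, can have a second difference of size $1/k$.

To hide an arbitrary function of $d$ elements, of amplitude $1/k$, all $d^2$ pairs among them must have such a second difference. If this happens on a fraction $\mu$ of the cube, then $\mu d^2\lesssim k^{3/2}$. So the hidden function has $\ell_p$ norm
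\[
\frac{\mu^{1/p}}{k}\ \lesssim\ \mu^{1/p-2/3}\,d^{-4/3}.
\]
For $p>3/2$ it is best to decrease $\mu$ until $k=d$. This is the middle layer, with $\mu\approx k^{-1/2}$. For $p<3/2$ it is best to take $\mu\approx1$ and $d\approx k^{3/4}$, which explains why the middle layer gives only $2/3$ in $\ell_1$. Section~\ref{sec:lower} reaches this second regime by letting the $d$ relevant elements change with the input.

\end{document}
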